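# A sharp consistency threshold for linked matrix factorization in sparse multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul and Chen proved that the global optimizer of orthogonal linked matrix factorization (OLMF) is consistent under the multi-layer stochastic blockmodel when the layers have at least logarithmic degree. We find the exact point at which it becomes consistent when the layers are sparse. The community subspace is recovered if an explicit measure of total signal exceeds $1+\epsilon$ times the largest degree in any layer, and a direction of it is lost if the signal is below $1-\epsilon$ times that degree. In the four parameter model the same threshold governs the mis-clustering rate. The main tool is an asymptotic formula, with exact constant, for the best low rank fit to the noise tensor. We also give non-asymptotic bounds for any numbers of layers and communities. For $M$ layers of degree $d$ they improve the earlier OLMF rate by a factor $M\sqrt d$, and they remove a square root from the rate for co-regularized spectral clustering.

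## 1. Introduction

A multi-layer network records several relations among the same nodes. Intermediate fusion methods estimate a shared community structure by optimizing one objective over all layers and clustering the rows of the optimizer. Two standard examples are linked matrix factorization [16] and co-regularized spectral clustering [9].

Paul and Chen [14] proved consistency of the global optimizers of both. For $M$ layers of comparable degree $d$ on $n$ nodes, their OLMF theorem requires $d\gtrsim\log(nM)$. Its error bound is of order at least $d^{-1/2}$, however large $M$ is. It therefore does not show that OLMF can combine many sparse layers.

Later work treats related estimators. Lei and Lin [11] analyzed a bias-adjusted spectral method, and Chen, Liu and Ma [4] obtained exponential error rates by a refinement procedure. For least squares over labelings at constant degree, Lei, Chen and Lynch [10] showed that $M\gg\log^3n$ suffices. Zhou and Zhu [17] found the threshold of that estimator up to constants, $M\asymp\log n/\log\log n$, for three or more communities. Agterberg [1] proved minimax rates for gradient descent on the OLMF objective under homoscedastic sub-Gaussian noise, an assumption that excludes sparse networks.

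The spectral norm of a sparse random tensor is now known up to constants [17]; see also [5, 12, 13]. Such bounds cannot locate a sharp threshold. For a single sparse graph the exact constant is known, and it comes from the largest star [2, 8].

In this article we find the exact constant for many layers and every fixed rank, and deduce the sharp threshold for OLMF. Suppose, for example, that there are $k$ equal communities with connection probabilities $a_m/n$ within and $b_m/n$ between, where $a_m,b_m$ are bounded and $|a_m-b_m|=\theta>0$. Then OLMF passes from inconsistency to consistency at
$$M=(1+o(1))\,\frac{k^2}{\theta^2}\,\frac{\log n}{\log\log n},\tag{1.1}$$
whatever the signs of $a_m-b_m$.

Section 2 defines the methods and Section 3 the model. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methods

Let $A_1,\dots,A_M$ be the symmetric $n\times n$ adjacency matrices, and let $N=n+M$. The number $k\le n/2$ of communities is known. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbb O(n,r)$ for the $n\times r$ matrices with orthonormal columns.

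### 2.1. Linked matrix factorization

OLMF minimizes $\sum_m\|A_m-PC_mP^T\|_F^2$ over $P\in\mathbb O(n,k)$ and symmetric $C_m$. Equivalently, $\hat P$ maximizes
$$F(P)=\sum_m\|P^TA_mP\|_F^2 .$$

### 2.2. Co-regularized spectral clustering

Given weights $\gamma_m>0$, this method maximizes
$$\sum_m\{\operatorname{tr}(U_m^TA_mU_m)+\gamma_m\|U_m^TU^*\|_F^2\}$$
over $U_1,\dots,U_M,U^*\in\mathbb O(n,k)$, and returns $\hat U^*$.

Both methods finish with exact k-means on the rows. Our statements hold for every global optimizer.

## 3. Models and mis-clustering

In the multi-layer stochastic blockmodel (MLSBM), the entries $A_{m,ij}$, $i\le j$, are independent Bernoulli variables with $EA_m=ZB_mZ^T$. Here $Z$ is the $n\times k$ membership matrix, and the community sizes $n_a$ range from $n_{\min}\ge1$ to $n_{\max}$. Put
$$W_m=A_m-EA_m,\qquad \rho=\max_{m,a,b}B_{m,ab},\qquad d=n\rho .$$
The spectral norm of the noise tensor is $\|\mathbb W\|=\max_{|w|=1}\|\sum_mw_mW_m\|_2$.

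### 3.1. Signal strength in the noiseless case

Let $\bar P=Z(Z^TZ)^{-1/2}$ and write $EA_m=\bar P\Lambda_m\bar P^T$. Set $\Sigma=\sum_m\Lambda_m^2$ and $\lambda^2=\lambda_{\min}(\Sigma)$. Discarding the directions in a subspace $V\subset\mathbb R^k$, with projection $\Pi_V$, lowers the noiseless objective by
$$\mathcal L(V)=\sum_m\big\{\|\Lambda_m\|_F^2-\|(I-\Pi_V)\Lambda_m(I-\Pi_V)\|_F^2\big\}.$$
Our measure of signal is the smallest loss per dimension,
$$\tau=\min_{V\ne0}\frac{\mathcal L(V)}{\dim V}.$$
Since $\mathcal L(V)$ lies between $\operatorname{tr}(\Sigma\Pi_V)$ and twice this value, $\lambda^2\le\tau\le2\lambda^2$. No individual $B_m$ needs to have full rank.

### 3.2. Characterizing mis-clustering

Let $\operatorname{err}(U)$ be the fraction of nodes mis-clustered by k-means on the rows of $U$, minimized over relabelings. We use the standard bound ([15]; [14, (3.2)])
$$\operatorname{err}(U)\le C\,\frac{n_{\max}}n\|\sin\Theta(U,\bar P)\|_F^2 .\tag{3.1}$$

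## 4. Consistency results

The sharp results use the following conditions, where $n\to\infty$ and $c_0>0$ is fixed.

* **(A1)** $k\ge2$ is fixed, $n_{\min}\ge c_0n$, and $M\le n^{1-c_0}$. At least $c_0M$ of the $B_m$ have an entry of size at least $c_0\rho$.
* **(A2)** The layers are sparse: $n^{-o(1)}\le d=o(\log n)$.
* **(A3)** No layer dominates: $\Sigma$ is invertible and $\max_m\|\Lambda_m\Sigma^{-1/2}\|_2\to0$.

Define $h>d$ by
$$h\log(h/d)=\log(nM).$$
Under (A1) and (A2) we have $h\to\infty$, $h/d\to\infty$ and $h=o(\log n)$. By Lemma 2 below, the largest degree in any layer is $(1+o_P(1))h$. We write whp for "with probability tending to one".

We begin with a concentration theorem.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) For every fixed $r\ge1$,*
$$\max_{Q\in\mathbb O(n,r)}\sum_m\|Q^TW_mQ\|_F^2=(1+o_P(1))\,rh .$$
*In particular $\|\mathbb W\|^2=(1+o_P(1))h$.*

*(ii) $\|\sum_mW_m\bar P\bar P^TW_m\|_2=o_P(h)$.*

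*(iii) If $\omega_m\ge0$ are deterministic, $\sum_m\omega_m^2=O(1)$ and $\max_m\omega_m\to0$, then*
$$\max_{|w_m|\le\omega_m}\Big\|\sum_mw_mW_m\Big\|_2=o_P(\sqrt h).$$

The case $r>1$ of part (i) does not follow from the case $r=1$, which gives only the upper bound $r^2h$. One node can be the centre of large stars in many layers, and all these stars can share a column of $Q$. The proof shows that such sharing never earns more than $h$ per dimension.

### 4.1. Consistency result for co-regularized spectral clustering

Let $\bar\Delta$ be the average over layers of the maximum expected degree.

**Theorem 2.** *If $\lambda_+=\lambda_{\min}(\sum_m\Lambda_m)>0$, then*
$$\|\sin\Theta(\hat U^*,\bar P)\|_F\le\frac{\sqrt k}{\lambda_+}\Big(2\Big\|\sum_mW_m\Big\|_2+12\sum_m\frac{\|A_m\|_2^2}{\gamma_m}\Big).$$
*Suppose also that $M\bar\Delta>\frac49\log(4n/\epsilon)$ and $\gamma_m\ge\sqrt M\|A_m\|_2^2/\sqrt{4\bar\Delta\log(4n/\epsilon)}$ for all $m$. Then, with probability at least $1-\epsilon$,*
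$$\operatorname{err}(\hat U^*)\le C\,\frac{n_{\max}k}{n}\,\frac{M\bar\Delta\log(4n/\epsilon)}{\lambda_+^2}.$$

The conditions on density and weights are those of [14, Theorem 2]. The rate is the faster one that [14, Theorem 4] obtains for the mean adjacency matrix.

### 4.2. Consistency results for orthogonal linked matrix factorization

The first result holds for all $n$, $M$ and $k$. Following [17], let
$$d_{\rm eff}=\max\Big\{1,\ N\rho+\frac{\log N}{\log(e+\log N/(N\rho))}\Big\}.$$

**Theorem 3.** *There is an absolute constant $C$ such that, if $\lambda^2\ge C\min(k,M)\,d_{\rm eff}$, then with probability at least $1-\epsilon-N^{-1}$,*
$$\|\sin\Theta(\hat P,\bar P)\|_F^2\le\frac{Ckd}{\epsilon\lambda^2},\qquad \operatorname{err}(\hat P)\le\frac{Cn_{\max}k}{n}\,\frac{d}{\epsilon\lambda^2}.$$

The proof uses the norm bound of [17]. That bound alone would put $d_{\rm eff}$ in the numerator, and $d_{\rm eff}\gg d$ when $d\ll\log n$ or $M\gg n$. Our rate involves no condition number. It has the form of the Gaussian minimax rate for subspace estimation in [1], with noise variance $\rho$.

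The main result of the article is the following.

**Theorem 4.** *Assume (A1)–(A3) and fix $\epsilon\in(0,1)$.*

*(i) If $\tau\ge(1+\epsilon)h$, then $\|\sin\Theta(\hat P,\bar P)\|_F^2$ and $\operatorname{err}(\hat P)$ are both $O_P(d/\lambda^2)=o_P(1)$.*

*(ii) If $\tau\le(1-\epsilon)h$, then $\|\sin\Theta(\hat P,\bar P)\|_2\to1$ in probability.*

The transition is discontinuous: the limit of the largest principal angle jumps from $\pi/2$ to $0$.

### The methods under the four parameter MLSBM

In this model the $k$ communities have equal size, and layer $m$ has connection probabilities $p_m$ within and $q_m$ between communities. Let $\mu_m=n(p_m-q_m)/k$. The matrix $\Lambda_m$ has eigenvalue $\mu_m$ on $\mathbf 1^\perp$, and eigenvalue $\mu_m+nq_m\ge|\mu_m|$ on $\mathbf 1$. Hence $\tau=\lambda^2=\sum_m\mu_m^2$.

**Theorem 5.** *Consider the four parameter MLSBM under (A1) and (A2), and fix $\epsilon\in(0,1)$.*

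*(i) If $\sum_m\mu_m^2\ge(1+\epsilon)h$ and $\max_m\mu_m^2=o(\sum_m\mu_m^2)$, then $\operatorname{err}(\hat P)\to0$ in probability.*

*(ii) If $\sum_m\mu_m^2\le(1-\epsilon)h$, then $\operatorname{err}(\hat P)\ge1/(9k)$ whp. Moreover $|\hat P^Tu|=o_P(1)$ for every unit vector $u\perp\mathbf 1$ in the column space of $Z$.*

At constant degree $h\sim\log(nM)/\log\log n$, which gives (1.1).

To compare with [14], let all $p_m$ and $q_m$ be of order $\rho$, and put $f=M^{-1}\sum_m(p_m-q_m)^2/\rho^2$. The OLMF bound there is of order at least $k^2/(\sqrt d\,f)$, whereas Theorem 3 gives $k^2/(Mdf)$. When $d\gtrsim\log(nM)$, our hypothesis follows from $df/k^2\to\infty$. It therefore holds whenever the earlier theorem gives consistency.

For homophilic layers of comparable strength, Theorem 2 replaces the co-regularized rate $(k^2/f)\sqrt{\log n/(Md)}$ by $(k^2/f)\log n/(Md)$.

## 5. Conclusions and discussions

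Each dimension of the OLMF factor can earn $h$ by fitting a star in one layer. The optimizer keeps the community subspace when every part of that subspace earns more than this per dimension. The threshold belongs to the objective and is not an information limit, since a regularized fit can succeed at constant degree for any $M\to\infty$ [17].

Several questions remain open. We do not obtain the sharp constant when $d$ is polynomially small or $M\ge n^{1-o(1)}$, although Theorem 3 covers these cases. Outside the four parameter model, our converse concerns the subspace, because the surviving directions may still separate the communities. We do not claim that the mis-clustering bounds above the threshold are optimal, and we do not address computation of the optimizers.

## Appendix: Proofs

### Proof of Theorem 1

We approximate the noise, in each test direction, by a system of stars, and then solve an extremal problem for such systems. The light and heavy decomposition in Lemma 1 is due to Kahn and Szemerédi [7]; tensor versions without logarithmic loss appear in [13, 17]. Reduction to stars is the idea of Krivelevich and Sudakov [8] for one graph.

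Call both nodes and layers *vertices*, and let $J=\lfloor\log_4N\rfloor$. An *envelope* is a vector $x\in\{1,2^{-1},\dots,2^{-J}\}^N$, indexed by vertices, with $|x|^2\le16$. By rounding up, every vector in $[0,1]^N$ of squared norm at most 3 is dominated by an envelope. The number of envelopes is at most
$$e^{16N}\Big(\sum_{j\le J}e^{-N4^{-j}}\Big)^N\le e^{16N}.$$
We say that $(u,v,w)$ lies *under* $x$ if $|u_i|,|v_i|\le x_i$ for all nodes and $|w_m|\le x_m$ for all layers.

For a triple $e=\{i,j,m\}$ with $i\ne j$, write $A_e=A_{m,ij}$, $W_e=W_{m,ij}$ and $c_e=(u_iv_j+u_jv_i)w_m$. The *leaf* $g$ of $e$ is its vertex of smallest $x$-value, with ties broken in a fixed order. The other two vertices form its *stem* $f$. Let $x_e$ and $x_f$ be the products of $x$ over these sets. Then
$$|c_e|\le2x_e,\qquad \sum_fx_f^2\le16^2,\qquad \sum_ex_e^2\le16^3 .$$
Given $\beta>0$, call $e$ *light* if $x_e\le\beta/N$. Any other triple is *balanced* if $x_f\le\beta x_g$, and *spiky* otherwise.

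**Lemma 1.** *Let $\beta^2\ge N\rho$. There is an absolute constant $C$ such that whp, for all envelopes $x$ and all $(u,v,w)$ under $x$,*
$$\Big|\sum_eW_ec_e-\sum_{e\ \rm spiky}A_ec_e\Big|\le C\beta .$$

*Proof.* For fixed $x$, the sum of $W_ec_e$ over light triples is linear in each of $u,v,w$. Its absolute value is therefore maximized at one of at most $4^N$ sign patterns. The terms are bounded by $2\beta/N$ and have total variance at most $C\beta^2/N$. By Bernstein's inequality the sum is $O(\beta)$ except with probability $e^{-19N}$, which permits a union bound. The means of the other triples contribute at most $2\rho(N/\beta)\sum_ex_e^2\le C\beta$.

It remains to bound $\sum A_ex_e$ over balanced triples. Say that a vertex has level $j$ if its $x$-value is $2^{-j}$, and let $N_j$ count these vertices. Put $R_j=N4^{-j}\ge1$ and $\theta_j=\log(eR_j)$. A balanced triple with leaf of level $j$ has
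$$t_e:=\frac{x_f}{\beta2^{-j}}\in(1/R_j,1],\qquad x_e=\beta4^{-j}t_e .$$
Let $S_j=\sum A_et_e$ over these triples. We have $\rho\sum t_e^2\le256N_j/R_j$, and
$$e^{\theta_jt_e}-1\le\theta_jt_e+e^{\theta_j}t_e^2\le(\theta_j+e)R_jt_e^2 .$$
Hence $Ee^{\theta_jS_j}\le e^{CN_j\theta_j}$.

The variable $S_j$ depends on $x$ only through its level sets $0,\dots,j$. Give each choice of these sets the weight $\exp(-2\sum_{l\le j}N_l\theta_l)$. The weights sum to at most
$$\Big(1+\sum_{l\le j}e^{-2\theta_l}\Big)^N\le\exp(4^j/R_j).$$
By Markov's inequality, with probability at least $1-1/N$, every envelope satisfies
$$\theta_jS_j\le CN_j\theta_j+2\sum_{l\le j}N_l\theta_l+4^j/R_j+\log N .$$
Whp this holds for all $j\le J$. Since $\theta_l\le(1+2(j-l))\theta_j$ and $\log N\le\theta_0$, we obtain
$$\sum_j4^{-j}S_j\le C\sum_lN_l4^{-l}+\sum_jR_j^{-1}+\sum_j(1+2j)4^{-j}=O(1).\qquad\square$$

For the rest of this proof assume (A1) and (A2). Let $\ell=\log(h/d)\to\infty$ and $D_{im}=\sum_{j\ne i}A_{m,ij}$. Fix $\varepsilon\in(0,1)$. Call $(i,m)$ a *hub* if $D_{im}>\varepsilon^2h$. Its *centre* is $i$, and its *neighbours* are the other nodes adjacent to $i$ in layer $m$.

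**Lemma 2.** *For every fixed integer $L$ there are constants $C'$ and $\delta>0$ such that the following hold whp.*

*(a) For all node sets $I$ and layer sets $\mathcal J$ with $|I|\le\min(L,|\mathcal J|)$,*
$$\sum_{i\in I,\,m\in\mathcal J}D_{im}\le(1+o(1))\frac h2(|I|+|\mathcal J|).$$

*(b) Each edge or loop occurs in at most $C'$ layers.*

*(c) For every set $\mathcal P$ of at most $L$ vertices, the hubs meeting $\mathcal P$ have at most $n^{1-\delta}$ centres and neighbours in total. Each of these hubs has at most $C'$ neighbours that are the centre or a neighbour of another of them.*

*(d) There are $L$ node-disjoint stars, each within one layer, with $t=\lfloor(1-\varepsilon)h\rfloor$ edges each.*

*Proof.* (a) Let $X$ count the edges that touch $I$ in the layers of $\mathcal J$. The sum is at most $X+L^2|\mathcal J|$, and $Ee^{\ell X}\le e^{L|\mathcal J|h}$. Thus
$$\ell X\le|I|\log n+|\mathcal J|\log M+(L+1)|\mathcal J|h$$
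except with probability $n^{-|I|}M^{-|\mathcal J|}e^{-|\mathcal J|h}$. These probabilities sum to $o(1)$ over nonempty $I,\mathcal J$. Since $M\le n$ and $|I|\le|\mathcal J|$, the first two terms total at most $\frac12(|I|+|\mathcal J|)h\ell$. This proves (a). In particular all $D_{im}\le2h$.

(b) The failure probability is at most $n^2(M\rho)^{C'}$, and $M\rho\le dn^{-c_0}$.

(c) Call $(i,m)$ a *near-hub* if $D_{im}>\varepsilon^2h-1$. Any $s$ near-hubs in one layer touch at least $s\varepsilon^2h/3$ edges, while a fixed set of $s$ nodes touches at most $sd$ edges in expectation. By Chernoff's bound, the probability that some layer has $s$ near-hubs is at most $M(en/s)^sn^{-s\varepsilon^2/4}$. This tends to zero for $s=\lceil n^{1-\varepsilon^2/8}\rceil$.

So whp the near-hubs meeting any $\mathcal P$ have at most $L(M+s)(2h+1)\le n^{1-\delta}$ centres and neighbours, for a suitable $\delta>0$.

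Now fix $\mathcal P$ and $(i,m)$, and delete the edges at $i$ in layer $m$. Let $\mathcal B$ be the set of centres and neighbours of near-hubs meeting $\mathcal P$ in the resulting network. The deletion lowers every other degree by at most one, so $\mathcal B$ contains all the shared neighbours to be counted. It is also independent of the deleted entries. The probability that $|\mathcal B|\le n^{1-\delta}$ and that $(i,m)$ has $C'$ neighbours in $\mathcal B$ is therefore at most $(dn^{-\delta})^{C'}$. For large $C'$ this permits a union bound over $\mathcal P,i,m$.

(d) Split each community into $2L$ nearly equal parts. In each of $c_0M$ layers, choose a block with probability at least $c_0\rho$. For the $a$th star, count the edges from each node in part $2a-1$ of the block's first community to part $2a$ of its second. For a constant $c>0$, this gives at least $cnM$ independent binomial variables with means in $[cd,d]$. Each equals $t$ with probability at least
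$$(cd/t)^te^{-2d}\ge(nM)^{-1+\varepsilon/2}.$$
So whp one of them does. $\square$

A *star system* consists of a set of centres $i$ and pairwise disjoint sets $S_{im}$ of nodes that are not centres. Let $T_m$ be the adjacency matrix that joins each centre $i$ to $S_{im}$.

**Lemma 3.** *Whp, every envelope $x$ has a star system on at most $n^{1-\delta}$ nodes, with $|S_{im}|\le D_{im}$, such that for all $(u,v,w)$ under $x$,*
$$\Big|\sum_mw_mu^T(W_m-T_m)v\Big|\le C\varepsilon\sqrt h .$$
*Here $C$ is an absolute constant.*

*Proof.* Take $\beta=\varepsilon\sqrt h$ in Lemma 1. The diagonal entries contribute $O(1)$ by Lemma 2(b). This leaves the spiky triples with $A_e=1$. They satisfy $x_e<x_f^2/\beta$, so discarding $t_f$ of them at each stem $f$ costs at most
$$2\beta^{-1}\sum_ft_fx_f^2 .$$
We discard in three steps.

First discard the triples whose stem is not a hub. Here $t_f\le\varepsilon^2h$, using Lemma 2(b) for stems made of two nodes. The cost is $O(\varepsilon\sqrt h)$.

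Next let $\mathcal P$ be the set of vertices with $x$-value above a constant $\eta$, and discard the triples whose stem misses $\mathcal P$. Put $L_0=\lceil2/\varepsilon^2\rceil$. By Lemma 2(a), no $L_0$ nodes and $L_0$ layers form $L_0^2$ hubs. Draw $L_0$ nodes and $L_0$ layers independently, choosing a vertex $g\notin\mathcal P$ with probability $x_g^2/16$ and putting the leftover mass on a dummy vertex. All $L_0^2$ pairs can be hubs only if a vertex is repeated, which has probability at most $L_0^2\eta^2$. Two applications of Jensen's inequality give
$$\Big(\sum_{f\text{ hub},\ f\cap\mathcal P=\emptyset}x_f^2/256\Big)^{L_0^2}\le L_0^2\eta^2 .$$
Choose $\eta$ so that the sum of these $x_f^2$ is at most $\varepsilon^2$. Since $t_f\le2h$, the cost is at most $4\varepsilon\sqrt h$.

Finally, $|\mathcal P|\le16/\eta^2$, so Lemma 2(c) applies. Discard the triples whose leaf is one of the shared neighbours described there. The cost is $O(C'/\beta)=o(1)$. The remaining triples form the required star system. $\square$

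The next inequality supplies the exact constant.

**Lemma 4.** *Suppose that a star system satisfies*
$$\sum_{i\in I,\,m\in\mathcal J}|S_{im}|\le\frac H2(|I|+|\mathcal J|)\quad\text{whenever }|I|\le\min(2,|\mathcal J|).$$
*Then $\sum_m\|Q^TT_mQ\|_F^2\le rH$ for all $Q\in\mathbb O(n,r)$.*

*Proof.* Put
$$y_{im}=2|S_{im}|/H\in[0,2],\qquad\theta_{im}=(y_{im}-1)_+,\qquad\pi_{im}=\min(y_{im},2-y_{im}).$$
Then $y_{im}\le1+\theta_{im}$ and $\pi_{im}\le1-\theta_{im}$. For centres $i,j$ let
$$\kappa_{ijm}=\sqrt{y_{im}y_{jm}}-\sqrt{\pi_{im}\pi_{jm}},\qquad\sigma_{ijm}=\theta_{im}+\theta_{jm}.$$
Note that $\kappa_{ijm}=0$ when $\sigma_{ijm}=0$. We claim that
$$\sum_{m:\ \sigma_{ijm}>0}\kappa_{ijm}^2/\sigma_{ijm}\le2 .\tag{A.1}$$

For $i=j$ the sum is $2\sum_m\theta_{im}$, and the hypothesis with $|I|=1$ applies. For $i\ne j$ we drop the index $m$ and check that each term is at most $\min(2,y_i+y_j-1)$.

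* If $y_j\le1<y_i$, then $\kappa^2=2y_j(1-\sqrt{1-\theta_i^2})\le2y_j\theta_i^2$. So $\kappa^2/\sigma\le2y_j\theta_i\le y_j+\theta_i\le2$.
* If $y_i,y_j\ge1$, then $\kappa=a-b$ with $a\ge b\ge0$, $a^2-b^2=2\sigma$ and $a^2+b^2\ge2$. So $\kappa^2\le\min(2\sigma,2\sigma^2)$, and $\kappa^2/\sigma\le\min(2,1+\sigma)$.

If the sum in (A.1) has one term, use the bound 2. If it has more, use the bound $y_i+y_j-1$ and the hypothesis with $|I|=2$. This proves the claim.

Let $q_i=Q^Te_i$ for centres $i$, and let $v_{im}=Q^T\mathbf 1_{S_{im}}/\sqrt{|S_{im}|}$, taken as zero for empty sets. By disjointness, the matrices $U=\sum_iq_iq_i^T$ and $V=\sum_{i,m}v_{im}v_{im}^T$ satisfy $U+V\preceq I_r$. With $G_m=\sum_i\sqrt{y_{im}}\,q_iv_{im}^T$ we have
$$\|Q^TT_mQ\|_F^2=\tfrac H2\|G_m+G_m^T\|_F^2=H(\|G_m\|_F^2+\operatorname{tr}G_m^2).$$
The inequality $2ab\le a^2+b^2$ gives
$$\sum_m\operatorname{tr}G_m^2\le\sum_{i,j,m}y_{im}\langle v_{im},q_j\rangle^2\le\operatorname{tr}(UV)+\sum_{i,m}\theta_{im}v_{im}^TUv_{im}.$$
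For the other term, write
$$\|G_m\|_F^2=\Big\|\sum_i\sqrt{\pi_{im}}\,q_iv_{im}^T\Big\|_F^2+\sum_{i,j}\kappa_{ijm}\langle q_i,q_j\rangle\langle v_{im},v_{jm}\rangle .$$
Since $U\preceq I_r$, the first part is at most $\sum_i(1-\theta_{im})|v_{im}|^2$. By (A.1) and Cauchy–Schwarz, the second part summed over $m$ is at most
$$\sum_{i,j}\Big\{\langle q_i,q_j\rangle^2+\frac12\sum_m\sigma_{ijm}\langle v_{im},v_{jm}\rangle^2\Big\}\le\operatorname{tr}U^2+\sum_{i,m}\theta_{im}v_{im}^TVv_{im}.$$
Adding these bounds shows that $H^{-1}\sum_m\|Q^TT_mQ\|_F^2$ is at most
$$\operatorname{tr}U(U+V)+\sum_{i,m}\big\{(1-\theta_{im})|v_{im}|^2+\theta_{im}v_{im}^T(U+V)v_{im}\big\}\le\operatorname{tr}(U+V)\le r.\qquad\square$$

*Upper bound in (i).* Take $Q$ and $r\times r$ matrices $\Gamma_m$ with $\sum_m\|\Gamma_m\|_F^2=1$. Choose an envelope that dominates the row norms of $Q/\sqrt r$ and the numbers $\|\Gamma_m\|_F$. Apply Lemma 3 to each pair of columns $a,b$ of $Q/\sqrt r$, with $w_m=\Gamma_{m,ab}$. By Lemmas 2(a) and 4,
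$$\sum_m\langle\Gamma_m,Q^TW_mQ\rangle\le\sqrt{(1+o(1))rh}+Cr^3\varepsilon\sqrt h .$$
This holds uniformly in $Q$ and $\Gamma$, and $\varepsilon$ is arbitrary.

*Lower bound in (i).* We prove a stronger statement, which is also needed later.

**(S)** *For every fixed $r'$, whp, every subspace of dimension at most $r'$ is orthogonal to some unit vector $z$ with $\max_mz^TW_mz\ge(1-o(1))\sqrt h$.*

A star from Lemma 2(d), with centre $i$ and neighbour set $S$ in layer $m$, gives a unit vector $z=(e_i+\mathbf 1_S/\sqrt t)/\sqrt2$. It satisfies $z^TW_mz\ge\sqrt t-\rho(t+1)$. These $L$ vectors are orthonormal, so one has projection of norm at most $\sqrt{r'/L}$ on the given subspace. Removing this projection and normalizing changes the quadratic form by $O(\sqrt{r'/L}\,\|\mathbb W\|)=O(\sqrt{r'h/L})$. Since $L$ and $\varepsilon$ are arbitrary, (S) follows. Applying it $r$ times gives the lower bound.

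*Parts (ii) and (iii).* The matrix $\sum_mw_mT_m$ is a direct sum of weighted stars, so
$$\Big\|\sum_mw_mT_m\Big\|_2^2\le\max_i\sum_mw_m^2D_{im}.\tag{A.2}$$
For unit $w$ this is at most $2h$. A column $v$ of $\bar P$ has norm $O(n^{-\delta/2})$ on the nodes of the star system. Lemma 3 therefore gives $|\sum_mw_mu^TW_mv|\le(C\varepsilon+o(1))\sqrt h$ for all unit $u,w$. This proves (ii).

For (iii), rescale so that $\sum_m\omega_m^2\le1$. Put $\omega_*=\max_m\omega_m$ and $X_i=\sum_m\omega_m^2D_{im}$. By convexity,
$$\log Ee^{\ell X_i/\omega_*^2}\le d\sum_m(e^{\ell\omega_m^2/\omega_*^2}-1)\le h/\omega_*^2 .$$
Thus whp $\max_iX_i\le(h+2\omega_*^2\log n)/\ell=o(h)$. Now apply (A.2) and Lemma 3. $\square$

### Proof of Theorem 2

Let $\Pi_m$ and $\Pi$ be the projections given by an optimizer. Put $\bar\Pi=\bar P\bar P^T$, $E_m=\Pi_m-\Pi$ and $s=\|\sin\Theta(\hat U^*,\bar P)\|_F$. Replacing $\Pi_m$ by $\Pi$ cannot increase the objective, so
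$$\tfrac12\gamma_m\|E_m\|_F^2\le\langle A_m,E_m\rangle\le\sqrt{2k}\,\|A_m\|_2\|E_m\|_F .$$

Let $R$ be the rotation through the principal angles that takes $\Pi$ to $\bar\Pi$ [6]. It satisfies $\|R-I\|_F\le2s$. Rotating all the projections by $R$ leaves the penalty unchanged. Optimality therefore gives
$$\Big\langle\sum_mA_m,\bar\Pi-\Pi\Big\rangle\le\sum_m\langle A_m-R^TA_mR,E_m\rangle\le8\sqrt{2k}\,s\sum_m\frac{\|A_m\|_2^2}{\gamma_m}.$$
The left side is at least $\lambda_+s^2-2\sqrt k\,s\|\sum_mW_m\|_2$. This proves the first claim.

Under the density condition, [14, Theorem 1(i)] gives $\|\sum_mW_m\|_2\le\sqrt{4M\bar\Delta\log(4n/\epsilon)}$ with probability at least $1-\epsilon$. The condition on the weights gives the same bound for $\sum_m\|A_m\|_2^2/\gamma_m$. Now apply (3.1). $\square$

### Proof of Theorem 3

We first expand the objective. After a rotation of its columns, any $P\in\mathbb O(n,k)$ has columns $c_au_a+s_az_a$. Here $c_a,s_a$ are the cosines and sines of the principal angles, $u_a=\bar Po_a$ for an orthonormal basis $(o_a)$ of $\mathbb R^k$, and the $z_a$ are orthonormal and orthogonal to $\bar P$. Define vectors in $\mathbb R^M$ by
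$$\Lambda^{ab}_m=o_a^T\Lambda_mo_b,\quad\Xi^{ab}_m=u_a^TW_mu_b,\quad E^{ab}_m=z_a^TW_mu_b,\quad\Gamma^{ab}_m=z_a^TW_mz_b,$$
and let $L^{ab}=\Lambda^{ab}+\Xi^{ab}$. Put $s^2=\sum_as_a^2$ and
$$\mathcal D=\sum_{a,b}(1-c_a^2c_b^2)|\Lambda^{ab}|^2,\qquad\mathcal N=\sum_{a,b}s_a^2s_b^2|\Gamma^{ab}|^2 .$$
These are the signal lost and the noise gained by $P$. We have
$$\mathcal D\ge\sum_{a,b}s_a^2|\Lambda^{ab}|^2=\sum_as_a^2\,o_a^T\Sigma o_a\ge\lambda^2s^2.\tag{A.3}$$

Let $\omega_m=\|\Lambda_m\Sigma^{-1/2}\|_2$ and $G=(I-\bar P\bar P^T)\sum_mW_m\bar P\bar P^TA_m\bar P$. The following four quantities do not depend on $P$:
$$\nu=\sqrt{\min(k,M)}\,\|\mathbb W\|,\qquad\zeta=\Big\|\sum_mW_m\bar P\bar P^TW_m\Big\|_2^{1/2},$$
$$\chi=\max_{|w_m|\le\omega_m}\Big\|\sum_mw_mW_m\Big\|_2,\qquad\psi=\|G\Sigma^{-1/2}\|_F .$$
For unit $z$ and $Q\in\mathbb O(n,k)$, the $k\times M$ matrix with columns $Q^TW_mz$ has spectral norm at most $\|\mathbb W\|$, and hence Frobenius norm at most $\nu$. Consequently
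$$\zeta\le\nu,\quad\sum_b|\Gamma^{ab}|^2\le\nu^2,\quad\mathcal N\le\nu^2s^2,\quad\sum_b|E^{ab}|^2\le\zeta^2,\quad\sum_b|\Xi^{ab}|^2\le\zeta^2 .$$

**Lemma 5.** *For every $P$,*
$$F(P)-F(\bar P)\le-\mathcal D+\mathcal N+2X+4Y+7\zeta s\sqrt{\mathcal D}+14\zeta\nu s^2,$$
*where $X\le\min(\nu,k\chi)\,s\sqrt{\mathcal D}$ and $Y\le\min\{\psi\sqrt{\mathcal D},\ \sqrt k\,\zeta(\sqrt{\mathcal D}+\zeta s)\}$.*

*Proof.* The $(a,b)$ entries of the matrices $P^TA_mP$ form the vector
$$c_ac_bL^{ab}+(s_ac_bE^{ab}+c_as_bE^{ba})+s_as_b\Gamma^{ab}.$$
Set $X=\sum_{a,b}s_as_b|\langle\Lambda^{ab},\Gamma^{ab}\rangle|$ and $Y=\sum_{a,b}c_as_a\langle L^{ab},E^{ab}\rangle$. Expand the squared norm of this three-term sum, add over $a,b$, and use Cauchy–Schwarz with (A.3).

* The square of the first term, minus $F(\bar P)$, is $-\sum(1-c_a^2c_b^2)|L^{ab}|^2\le-\mathcal D+2\sqrt2\,\zeta s\sqrt{\mathcal D}$.
* The cross term of the first and second is $4\sum c_as_a(1-s_b^2)\langle L^{ab},E^{ab}\rangle\le4Y+4\zeta s(\sqrt{\mathcal D}+\zeta s)$.
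* The cross term of the first and third is at most $2X+2\zeta\nu s^2$.
* The rest is at most $(2\zeta s+\sqrt{\mathcal N})^2\le\mathcal N+8\zeta\nu s^2$.

These add to the stated inequality. The first bound on $X$ and the second bound on $Y$ follow from Cauchy–Schwarz. Since $|\Lambda^{ab}_m|\le\omega_m|\Sigma^{1/2}o_a|$, we have $|\langle\Lambda^{ab},\Gamma^{ab}\rangle|\le\chi|\Sigma^{1/2}o_a|$, which gives $X\le k\chi s\sqrt{\mathcal D}$. Finally, $Y=\sum_ac_as_az_a^TGo_a\le\psi\sqrt{\mathcal D}$ by (A.3). $\square$

**Lemma 6.** *If $\lambda^2\ge kM\rho$, then $E\psi^2\le18kd$.*

*Proof.* Write $G=G_1+G_2$ according to $\bar P^TA_m\bar P=\Lambda_m+\bar P^TW_m\bar P$. Since $EW_m^2\preceq dI$,
$$E\|G_1\Sigma^{-1/2}\|_F^2\le d\sum_m\|\Lambda_m\Sigma^{-1/2}\|_F^2=kd .$$

By symmetry, the rows of $E(W_m\bar P\bar P^TW_m\bar P)$ are constant on communities, so $I-\bar P\bar P^T$ annihilates this mean. Hence $E\|G_2\|_F^2$ is at most the sum over $m,i,b$ of the variances of
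$$\sum_a(W_m\bar P)_{ia}(\bar P^TW_m\bar P)_{ab}=\xi^TK\xi .$$
Here $\xi$ lists the independent entries of $W_m$, and $K=\sum_ax_ay_a^T$, where $x_a,y_a$ are the coefficient vectors of the two factors. Each variance is at most $2\rho^2\|K\|_F^2+\rho\sum_eK_{ee}^2$.

The $x_a$ are orthonormal and $|y_a|^2\le2$, so $\|K\|_F^2\le2k$. A diagonal entry $K_{ee}$ vanishes unless $e=\{i,j\}$ for some $j$ and $i$ lies in community $b$. In that case $K_{ee}^2\le4/(n_a^2n_b)$, where $a$ is the community of $j$. Summing gives
$$E\|G_2\|_F^2\le4k^2M\rho\,(d+1/n_{\min}).$$
Now $kM\rho\le\lambda^2\le\min_a\Sigma_{aa}\le Mn_{\min}d\rho$, so $1/n_{\min}\le d$. Thus $E\|G_2\Sigma^{-1/2}\|_F^2\le8kd$, and the lemma follows. $\square$

We use the following result of Zhou and Zhu [17, Corollary 2.7]. If a three-way tensor has sides at most $N$ and independent Bernoulli entries with means at most $\rho$, then its centered spectral norm is at most $C\sqrt{d_{\rm eff}}$ with probability at least $1-N^{-2}$.

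Apply this separately to the entries with $i\le j$ and with $i>j$. If the constant in Theorem 3 is large enough, then $\nu\le\lambda/30$ with probability at least $1-N^{-1}$. On this event, Lemma 5 and (A.3) give
$$0\le F(\hat P)-F(\bar P)\le-\mathcal D/2+4\psi\sqrt{\mathcal D}.$$
Hence $s^2\le64\psi^2/\lambda^2$. Lemma 6 applies because $\min(k,M)N\ge kM$. Markov's inequality and (3.1) complete the proof. $\square$

### Proof of Theorem 4

We use the notation above with $P=\hat P$. Since $\sum_m\omega_m^2\le k$, Theorem 1 and (A3) give $\nu=O_P(\sqrt h)$ and $\zeta,\chi=o_P(\sqrt h)$.

For $0\le t<1$ let $V_t=\operatorname{span}\{o_a:s_a^2>t\}$. Since $1-c_a^2c_b^2\ge\max(s_a^2,s_b^2)$,
$$\mathcal D\ge\int_0^1\mathcal L(V_t)\,dt\ge\tau s^2 .\tag{A.4}$$
Also $s_a^2s_b^2\le\min(s_a^2,s_b^2)$. Applying Theorem 1(i) to the columns $\{z_a:s_a^2>t\}$ gives
$$\mathcal N\le(1+o_P(1))\,h\int_0^1\dim V_t\,dt=(1+o_P(1))\,hs^2 .\tag{A.5}$$

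(i) Here $hs^2\le\mathcal D/(1+\epsilon)$, so Lemma 5 yields
$$0\le-\Big(\frac\epsilon{1+\epsilon}-o_P(1)\Big)\mathcal D+4\psi\sqrt{\mathcal D}.$$
Lemma 6 applies because $\lambda^2\ge h/2$ and $M\rho\to0$. Hence $\mathcal D=O_P(d)$. The claim follows from (A.3), (3.1) and $d/h\to0$.

(ii) Let $\Psi=\max_V\{h\dim V-\mathcal L(V)\}$, so that $\Psi\ge\epsilon h$. Let $V$ attain the maximum; then $\mathcal L(V)\le kh$. In $\bar P$, replace the directions in $V$ by orthonormal vectors from (S) that are orthogonal to $\bar P$. Comparing $\hat P$ with this matrix gives
$$F(\hat P)-F(\bar P)\ge(1-o_P(1))\,h\dim V-\big(\sqrt{\mathcal L(V)}+\sqrt k\,\zeta\big)^2=\Psi-o_P(h).$$

On the other hand, Lemma 5 with the second bound on $Y$ gives
$$0\le F(\hat P)-F(\bar P)\le\mathcal N-\mathcal D+o_P(\sqrt h)\sqrt{\mathcal D}+o_P(h).$$
This first shows that $\mathcal D=O_P(h)$. Then (A.4) and (A.5) imply
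$$\Psi-o_P(h)\le\int_0^1\{h\dim V_t-\mathcal L(V_t)\}\,dt\le\Psi\max_as_a^2 .$$
Therefore $\max_as_a\to1$ in probability. $\square$

### Proof of Theorem 5

(i) The condition on $\max_m\mu_m^2$ forces $M\to\infty$. The remaining eigenvalues $\mu_m+nq_m$ are all at most $d$, and at least $c_0M$ of them are at least $c_0d/k$. So (A3) holds and Theorem 4(i) applies.

(ii) Failure of subspace recovery is not enough here, because k-means could pick up a small remaining correlation with the labels. We show that this correlation is negligible relative to the separation that k-means finds.

*Step 1: a bound from stationarity.* Let $\hat\Lambda_m=\hat P^TA_m\hat P$. For a unit $v\in\mathbb R^k$ put
$$\sigma^2=\sum_m|\hat\Lambda_mv|^2,\qquad t^2=\sum_m(v^T\hat\Lambda_mv)^2 .$$
Removing the direction $\hat Pv$ lowers $F$ by $2\sigma^2-t^2$. By (S), we could replace it with a vector orthogonal to $\hat P$ and $\bar P$ that adds at least $h'=(1-o(1))h$. Hence whp $2\sigma^2-t^2\ge h'$ for all $v$. It follows that $\sigma^2\ge h'/2$ and $\sigma^2\ge t\sqrt{h'}$.

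The first order condition for the maximizer is
$$\sum_mA_m\hat P\hat\Lambda_m=\hat P\sum_m\hat\Lambda_m^2 .$$
Let $u$ be the centered and normalized indicator of a community, so that $(EA_m)u=\mu_mu$. Write $\hat P^Tu=\alpha v$ with $\alpha\ge0$ and $|v|=1$. Multiplying the first order condition by $u^T$ and $v$ gives
$$\alpha\sigma^2\le\alpha\lambda t+\sigma\Big(\sum_m|\hat P^TW_mu|^2\Big)^{1/2}.$$
Since $\lambda t\le(\sqrt{1-\epsilon}+o(1))\sigma^2$, we obtain
$$|\hat P^Tu|\le C_\epsilon h^{-1/2}\Big(\sum_m|\hat P^TW_mu|^2\Big)^{1/2}.\tag{A.6}$$

*Step 2: a consequence of k-means optimality.* Let $Y$ be $\hat P$ with its columns centered, and let $Y_i$ be its rows. The k-means clusters $\hat C_a$ maximize
$$\gamma^2=\sum_a\frac1{|\hat C_a|}\Big|\sum_{i\in\hat C_a}Y_i\Big|^2 .$$
Comparing with a refinement of the partition $\{S,S^c\}$ shows that
$$\Big|\sum_{i\in S}Y_i\Big|\le\gamma\sqrt{|S|}\quad\text{for every set }S.\tag{A.7}$$
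Apply this to positive and negative entries separately. It shows that the $j$th largest absolute entry of each column of $Y$ is at most $\gamma\sqrt{2/j}$. Since $k-1\le\|Y\|_F^2\le k$, we also get $c/\log n\le\gamma^2\le k$.

*Step 3: the right side of (A.6) is $o_P(\gamma)$.* Define the seminorm $\phi(y)=(\sum_m(y^TW_mu)^2)^{1/2}$. We use Talagrand's inequality in the following form [3]. Let $X$ be a sum of independent centered random vectors, each of norm at most $b$, with $E\langle X,w\rangle^2\le v_0$ for all unit $w$. Then, with probability at least $1-e^{-x}$,
$$|X|\le2E|X|+C\sqrt{v_0x}+Cbx .$$

Let $y\in\{0,\pm1\}^n$ have at most $j$ nonzero entries. The inequality applies to $\phi(y)$ with $b=O(n^{-1/2})$, $v_0=2\rho j$ and $E\phi(y)\le\sqrt{2M\rho j}$. There are at most $(2en/j)^j$ such vectors. Take $x=2j\log(2en/j)$. Then whp, for all powers of two $j\le n$ and all such $y$,
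$$\frac{\phi(y)}{\sqrt j}\le C\Big\{\sqrt{M\rho}+(1+\sqrt d)\sqrt{j/n}\,\log(2en/j)\Big\}.$$

Sort a column of $Y$ by absolute value and split it into the blocks of ranks $[j,2j)$, for $j=1,2,4,\dots$. By Step 2, each block is $\gamma\sqrt{2/j}$ times a convex combination of the vectors just considered. Summing over blocks bounds $\phi$ of the column by
$$C\gamma\,(\sqrt{M\rho}\,\log n+1+\sqrt d)=o(\gamma\sqrt h).$$
The constant part of a column of $\hat P$ contributes at most $\phi(\mathbf 1/\sqrt n)=O_P(\sqrt{M\rho})=o_P(\gamma)$. Thus (A.6) gives $|\hat P^Tu|=o_P(\gamma)$. The $k$ vectors $u$ span the part of the column space of $Z$ orthogonal to $\mathbf 1$, so this proves the last assertion of the theorem.

*Step 4: the mis-clustering rate.* By Step 3, each true community $C_a$ satisfies $|\sum_{i\in C_a}Y_i|=o_P(\gamma\sqrt n)$. Suppose that $\operatorname{err}(\hat P)\le1/(2k)$, and match labels optimally. Then $|\hat C_a|\ge n/(2k)$ for all $a$. Applying (A.7) to $\hat C_a\setminus C_a$ and $C_a\setminus\hat C_a$ gives
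$$\gamma\le\sqrt{2k/n}\,\Big(o_P(\gamma\sqrt n)+2\gamma\sqrt{n\operatorname{err}(\hat P)}\Big).$$
Since $\gamma>0$, we conclude that $\operatorname{err}(\hat P)\ge1/(8k)-o_P(1)$. $\square$
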